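# A TRANSPORT FORMULA FOR CONDITIONAL QUANTILE ESTIMATION UNDER COVARIATE-DEPENDENT LEFT TRUNCATION WITH FUNCTIONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a real response which is recorded only if $Y\ge T$, and let $X$ be a covariate in a semi-metric space. We assume that $Y$ and $T$ are independent given $X$, and that the conditional distribution function has a known modulus of continuity in the covariate. The joint law of $(X,T)$ is arbitrary. We construct estimators of the conditional distribution function and quantiles. With probability $1-n^{-2}$, their errors are controlled at all points simultaneously by the value of a transport problem on the observed pairs $(X_i,T_i)$. Conditionally on these pairs, and at this confidence level, the bound for the distribution function is optimal up to an absolute constant at every continuous conditional law obeying half the modulus. As a special case, for known Hölder constants, we obtain the almost sure rate of Helal and Ould Saïd without its response-smoothing term, without a covering condition, and without independence of $T$ and $X$.

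**Keywords:** almost sure convergence, conditional quantile, functional variables, local minimax bound, truncated data, Wasserstein distance.

**Mathematics Subject Classification:** 62G05, 62G20, 62N02, 62R10.

## 1. INTRODUCTION

Let $X$ be a random element of a semi-metric space $\mathcal S$, and let $Y$ be a real response with conditional distribution function (d.f.) and quantiles
$$F(y|x)=\mathbb P(Y\le y\mid X=x),\qquad \zeta_p(x)=\inf\{y:F(y|x)\ge p\}.$$
We wish to estimate both from $n$ triples $(X_i,Y_i,T_i)$, when a triple is recorded only if $Y\ge T$.

For complete functional data, uniform rates under entropy conditions are given in [12], and minimax results in [7]. Finite-sample bounds under right censoring in metric spaces are given in [9]. Under left truncation, kernel conditional quantiles with finite-dimensional covariates were studied in [17, 20]. Helal and Ould Saïd [13] treated functional covariates. They weight each observation by $1/G_n(Y_i)$, where $G_n$ is the Lynden-Bell estimator [19] of the d.f. $G$ of $T$, and obtain the uniform almost sure rate
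$$O\big(h_K^\beta+h_H^\gamma\big)+O\Big(\Big(\frac{\log n}{n\phi(h_K)}\Big)^{1/2}\Big)\tag{1.1}$$
on a compact set $\Xi$. Here $h_K,h_H$ are bandwidths, $\beta,\gamma$ are Hölder exponents and $\phi$ is a small-ball function. They assume that $T$ is independent of $(X,Y)$ and that the support of $T$ starts strictly before that of $Y$. Their proof also covers $\Xi$ by $O(1/r)$ balls of radius $r$. Later work deals with recursive estimators [3], local linear mode estimators [5] and additional censoring [8].

In many studies the entry time depends on the covariate. Conditional product-limit estimators [1, 14] allow this for finite-dimensional covariates, under smoothness and overlap conditions. Marginal parameters are treated in [23], again under overlap. We know of no result giving the optimal error for an arbitrary configuration of covariates and entry times.

This paper gives such a result, assuming conditional independence and a known modulus of continuity of $x\mapsto F(\cdot|x)$.

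- We define a quantity $R_n(x)$ through a transport problem, and construct one estimator whose error is at most $CR_n(x)$ for all $x$ and $y$, with probability at least $1-n^{-2}$ (Theorem 4.1). Quantiles follow (Theorem 4.2).
- For every fixed array $(X_i,T_i)$ and every $F$ that is continuous in $y$ and obeys half the modulus, this is optimal up to an absolute constant at that confidence level (Theorem 4.3).
- The bound yields (1.1) without $h_H^\gamma$, and with no covering condition on $\Xi$. It also gives rates in cases where $T$ is a function of $X$ (Section 6).
- Small-ball probabilities do not determine this optimal error, even when taken jointly with $T$ (Proposition 6.2).

Several ideas are borrowed. The duality between optimal weights and hardest two-point problems comes from [11, 15]. Its use conditionally on the design for Lipschitz classes appears in [2], and the Wasserstein distance appears as a worst-case bias in [16]. Judging an estimator at each parameter by its hardest alternative follows [6]. Maximizing over corrected lower bounds follows [10]. What is specific to truncation is that the weights must change as subjects enter, and the bias is governed by the length of the path that they describe.

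Section 2 presents the model and $R_n(x)$, and Section 3 the estimators. The results are stated in Section 4, discussed in Section 5 and applied in Section 6. Section 7 contains the proofs.

## 2. BACKGROUND FOR TRUNCATION MODELS AND TRANSPORT

Write $\mathbb P$ for the law before truncation, $\alpha=\mathbb P(Y\ge T)>0$, and $\mathbf P=\mathbb P(\cdot\mid Y\ge T)$. We call $D=(X_i,T_i)_{i\le n}$ the *design*, and write $\mathbf P_D$ for probability given $D$. Suppose that the triples are i.i.d. and that $Y$ and $T$ are independent given $X$ under $\mathbb P$. Then the $Y_i$ are independent given $D$, and
$$\mathbf P_D(Y_i\le y)=\frac{\big(F(y|X_i)-F(T_i^-|X_i)\big)_+}{1-F(T_i^-|X_i)}.\tag{2.1}$$
Throughout, $n\ge3$ and $\ell=\log n$.

Let $\rho$ be a jointly measurable semi-metric on $\mathcal S$. It satisfies the triangle inequality, but may vanish off the diagonal. The main example is $\rho(x,x')=L\|x-x'\|^\beta$ with $0<\beta\le1$. The word "Lipschitz" refers to $\rho$.

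We associate with a probability vector $w\in\mathbb R^n$ the measure $\sum_iw_i\delta_{X_i}$, and put $|w|^2=\sum_iw_i^2$. The Wasserstein distance $W(w,w')$ is the least expected value of $\rho$ over couplings of the two measures. By Kantorovich–Rubinstein duality [22], it equals the supremum of $\int f\,d(w-w')$ over 1-Lipschitz $f$.

For $x\in\mathcal S$ and $k\ge1$, let
$$E_k(x)=\{i:F(T_i^-|x)\le2^{-k}\}.$$
A *path of depth $M\ge0$ from $x$* consists of $w_0=\delta_x$ and probability vectors $w_1,\dots,w_M$, with $w_k$ supported on $E_k(x)$. Define
$$R_n(x)=\inf\Big\{2^{-M}+\sum_{k=1}^MW(w_{k-1},w_k)+\Big(\ell\sum_{k=1}^M2^{-k}|w_k|^2\Big)^{1/2}\Big\},\tag{2.2}$$
the infimum being over all paths of all depths. We call the expression in braces the *cost* of the path. Depth zero has cost one, and $|w_1|^2\ge1/n$, so $0<R_n(x)\le1$.

A path moves a unit mass from $x$ to earlier and earlier entrants. The three terms of its cost account for the lower tail that is ignored, the bias, and the stochastic error.

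## 3. QUANTILE AND DISTRIBUTION FUNCTION ESTIMATORS

The sets $E_k(x)$ depend on the unknown $F$. We locate them with a small pilot group, which is then set aside. For each $x\in\{X_1,\dots,X_n\}$ and $m\in\{1,\dots,n\}$, put
$$\varepsilon=\varepsilon_m=12\ell/m,\qquad t_k=2^{-k-7},\qquad B=\{i:\rho(X_i,x)\le\varepsilon\},$$
and proceed as follows.

*Step 1: pilot.* Discard the pair $(x,m)$ if $t_1<4\varepsilon$ or $\#B\le m$. Otherwise let $K\ge1$ satisfy $4\varepsilon\le t_K<8\varepsilon$. Let $I$ consist of the $m$ members of $B$ with the smallest $T_i$, ties being broken by index, and let $\sigma=\max_{i\in I}T_i$. For $1\le k\le K$, let $\tilde s_k$ be the $\lceil mt_k\rceil$-th smallest of $(Y_i)_{i\in I}$, and put $s_k=\max(\sigma,\tilde s_k)$. With $s_0=+\infty$, we have $\sigma\le s_K\le\dots\le s_1<s_0$.

*Step 2: weights.* Look for probability vectors $w_1,\dots,w_K$, with $w_k$ supported on $\{i\in B\setminus I:T_i\le s_k\}$, such that
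$$\sum_{k=1}^{K-1}W(w_k,w_{k+1})\le\varepsilon,\qquad \ell\sum_{k=1}^Kt_k|w_k|^2\le\varepsilon^2.\tag{3.1}$$
These constraints are convex. If they cannot be met, discard the pair. Otherwise the pair is *retained*, and we take the unique solution minimizing $\sum t_k|w_k|^2$.

*Step 3: life table.* With $\bar w_{ki}=\min(w_{ki},\varepsilon/\ell)$, put
$$\hat D_k(y)=\sum_i\bar w_{ki}\mathbf 1_{\{s_k\le Y_i<s_{k-1},\,Y_i\le y\}},\qquad \hat N_k=1-\sum_i\bar w_{ki}\mathbf 1_{\{Y_i<s_k\}}.$$
Let $\hat q_k(y)=\hat D_k(y)/\max(\hat N_k,1/2)$, which lies in $[0,1]$, and define
$$\hat F_{x,m}(y)=1-\big(1-\hat q_1(y)\big)\max\Big\{\frac12,\ \prod_{k=2}^K\big(1-\hat q_k(y)\big)\Big\}.\tag{3.2}$$

Ignoring the lower tail can only lower a d.f. We therefore combine the retained pairs by a maximum. For any $z\in\mathcal S$, let
$$F_n(y|z)=\max_{(x,m)\text{ retained}}\big(\hat F_{x,m}(y)-C_0\varepsilon_m-\rho(x,z)\big)_+,\tag{3.3}$$
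where an empty maximum is zero and $C_0$ is the absolute constant of Lemma 7.3. The function $F_n(\cdot|z)$ is nondecreasing, with values in $[0,1]$. The quantile estimator is
$$\zeta_{p,n}(z)=\inf\{y:F_n(y|z)\ge p\}.\tag{3.4}$$
The construction uses only the data and $\rho$.

## 4. ASSUMPTIONS AND MAIN RESULTS

We use two assumptions.

**(A1)** We have $F(T_i^-|X_i)<1$ for all $i$. Given the design, the $Y_i$ are independent and satisfy (2.1).

**(A2)** For all $x,x'\in\mathcal S$, $\ \sup_y|F(y|x)-F(y|x')|\le\rho(x,x')$, where $\rho$ is known.

**Theorem 4.1.** *There is an absolute constant $C$ such that, under* (A1)–(A2), *for every design and with $\mathbf P_D$-probability at least $1-n^{-2}$,*
$$0\le F(y|x)-F_n(y|x)\le CR_n(x)\qquad\text{for all }x\in\mathcal S,\ y\in\mathbb R.$$

**Theorem 4.2.** *On the event of Theorem 4.1, for all $x$ and all $0<p<1-CR_n(x)$,*
$$\zeta_p(x)\le\zeta_{p,n}(x)\le\zeta_{p+CR_n(x)}(x).$$
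*If moreover $F(\cdot|x)$ has a density at least $f_0>0$ on $[\zeta_p(x),\zeta_p(x)+CR_n(x)/f_0]$, then $|\zeta_{p,n}(x)-\zeta_p(x)|\le CR_n(x)/f_0$.*

In the converse, a superscript indicates the conditional law in force. Quantities without a superscript refer to $F$.

**Theorem 4.3.** *Fix a design, a point $x$ and $p\in(0,1)$. Let $F$ satisfy* (A1), *and* (A2) *with $\rho/2$ in place of $\rho$. Put $\delta=p(1-p)R_n(x)/64$. There is a conditional d.f. $F^*\le F$ satisfying* (A2) *such that, in the model* (A1), *every estimator $\hat\zeta$ obeys*
$$\max_{H\in\{F,F^*\}}\mathbf P_D^H\Big(|\hat\zeta-\zeta_p^H(x)|\ge\tfrac12\big(\zeta_{p+\delta}(x)-\zeta_p(x)\big)\Big)\ge\tfrac14n^{-1/16}.$$
*If $F(\cdot|x)$ is continuous, then every estimator $\hat F$ also obeys*
$$\max_{H\in\{F,F^*\}}\mathbf P_D^H\Big(\sup_y|\hat F(y)-H(y|x)|\ge\delta\Big)\ge\tfrac14n^{-1/16}.$$

Lowering $F$ enlarges the sets $E_k(x)$, so it cannot increase $R_n$. Let $F$ be as in Theorem 4.3 and continuous in $y$, and let $\Xi$ be any nonempty subset of $\mathcal S$. Consider the class of all $H\le F$ satisfying (A2). By Theorems 4.1 and 4.3, the smallest uniform error on $\Xi\times\mathbb R$ that can be guaranteed over this class with $\mathbf P_D$-probability $1-n^{-2}$ lies between two absolute multiples of $\sup_{x\in\Xi}R_n(x)$. For fixed $p$ and small $R_n(x)$, the quantile bounds match as well when the conditional density is bounded above and away from zero near $\zeta_p(x)$.

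## 5. DISCUSSION OF THE ASSUMPTIONS

**Remark 5.1.** Assumption (A1) imposes no smoothness or overlap on the law of $T$ given $X$, and the pairs $(X_i,T_i)$ may be dependent. Assumption (A2) imposes no regularity in $y$.

**Remark 5.2.** The estimator of [13] is not consistent in this generality. Let $X$ be uniform on $[-1,1]$, let $T=X$, and let $Y$ be uniform on $[0,1]$ and independent of $X$. Then $G_n(y)\to(1+y)/2$ uniformly on $[0,1]$, in probability [24]. No observation near $x=-1/2$ is truncated, yet these observations are reweighted. The estimator at that point therefore tends to $\log(1+y)/\log2$ instead of $y$.

**Remark 5.3.** Unlike the estimator of [13], ours needs $\rho$. No estimator can satisfy Theorem 4.1 for all $\rho$ at once. Indeed, let half of the pairs $(X_i,T_i)$ equal $(x_0,1/4)$ and half equal $(x_1,0)$, and let $F(\cdot|x_1)$ be uniform on $[0,1]$. In one model, $\rho(x_0,x_1)=0$ and $F(\cdot|x_0)$ is uniform on $[0,1]$. In another, $\rho(x_0,x_1)=1/4$ and $F(\cdot|x_0)$ is uniform on $[1/4,1]$. The data have the same law, and $R_n(x_0)\le(2\ell/n)^{1/2}$ in both models. The targets differ by $1/4$.

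**Remark 5.4.** The optimality in Theorem 4.3 is conditional on the design, since $F^*$ depends on it. It concerns polynomially small error probabilities, as used in Borel–Cantelli proofs of almost sure rates. We make no optimality claim for expected loss. The constants in Section 3 are chosen for the proofs and are too large for practical use.

## 6. APPLICATIONS

In this section the observed triples are i.i.d. and (A1)–(A2) hold.

### 6.1. BACK TO SMALL-BALL PROBABILITIES

For an arbitrary nonempty set $\Xi\subset\mathcal S$, let
$$\Phi(u)=\inf_{x\in\Xi}\mathbf P\big(\rho(X,x)\le u,\ F(T^-|x)\le u\big).$$

**Corollary 6.1.** *For every deterministic sequence $u_n>0$,*
$$\sup_{x\in\Xi}\sup_{y\in\mathbb R}|F_n(y|x)-F(y|x)|=O\Big(u_n+\Big(\frac{\log n}{n\Phi(u_n)}\Big)^{1/2}\Big)\quad\text{a.s.}$$
*If this rate tends to zero, it also holds for $\sup_{x\in\Xi}|\zeta_{p,n}(x)-\zeta_p(x)|$, provided that for some $c>0$ the conditional density is at least $c$ on $[\zeta_p(x),\zeta_p(x)+c]$ for all $x\in\Xi$.*

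Take $\rho=L\|x-x'\|^\beta$, and let $a_F$ be the left endpoint of the support of $Y$. Suppose that $\mathbb P(T\le a_F\mid X)\ge g_0>0$, and that $\mathbf P(\|X-x\|\le h)\ge c\phi(h)$ for $x\in\Xi$ and small $h$. Since $F(a_F^-|X)=0$ a.s., (A2) gives $F(a_F^-|x)=0$ on $\Xi$. Moreover,
$$\mathbf P(\|X-x\|\le h,\ T\le a_F)\ge g_0\alpha^{-1}\mathbb P(\|X-x\|\le h)\ge g_0c\,\phi(h).$$
Thus $\Phi(Lh^\beta)\ge g_0c\,\phi(h)$, and the same estimator has the rate
$$O\Big(h_n^\beta+\Big(\frac{\log n}{n\phi(h_n)}\Big)^{1/2}\Big)\quad\text{a.s., for every sequence }h_n\to0.\tag{6.1}$$

This covers the setting of [13], with $g_0=G(a_F)$. The small-ball bound is their (A1) with $\inf_\Xi g>0$, a positivity used in their Lemma 8.7. We take $\beta\le1$, since a larger exponent makes $F(y|\cdot)$ locally constant on a normed space. Their Hölder condition is local, but by compactness it holds with one constant $L$ on an $h_0$-neighbourhood of $\Xi$. It then suffices to take $\rho=\min(1,L\|x-x'\|^\beta)$ on that neighbourhood, and $\rho=1$ for all other pairs of distinct points.

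### 6.2. TRUNCATION DETERMINED BY THE CURVE

Under $\mathbb P$, let $X$ be a Brownian motion on $[0,1]$, let $T=X(1)$, and suppose that $F(0^-|x)=0$ for all $x$. Take $\rho=L\|x-x'\|_2^\beta$, and let $\Xi$ be the set of absolutely continuous $x$ with $x(0)=0$ and $\|\dot x\|_2\le1$. A subject with covariate $x$ never reveals the part of $F(\cdot|x)$ below $x(1)$, so overlap may fail. Nevertheless,
$$\sup_{x\in\Xi}\sup_y|F_n(y|x)-F(y|x)|=O\big((\log n)^{-\beta/2}\big)\quad\text{a.s.}$$

To see this, let $h\le1$, $\theta=h^2/16$ and $x_h(t)=x(t)-2(t-1+\theta)_+/\theta$. Then $\|x_h-x\|_2\le h/2$, $x_h(1)\le-1$ and $\|\dot x_h\|_2\le9/h$. The Gaussian shift inequality and the Brownian small-ball estimate [18] give
$$\mathbb P(\|X-x_h\|_\infty\le h/2)\ge e^{-\|\dot x_h\|_2^2/2}\,\mathbb P(\|X\|_\infty\le h/2)\ge e^{-C/h^2}.$$
On this event $\|X-x\|_2\le h$ and $T<0\le Y$. Hence $\Phi(Lh^\beta)\ge e^{-C/h^2}$. Apply Corollary 6.1 with $h^2=2C/\log n$.

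### 6.3. SMALL-BALL PROBABILITIES DO NOT DETERMINE THE ERROR

Let $\mathcal S$ be a Hilbert space with an orthonormal sequence $(e_k)$, let $\rho$ be its distance, and let every $F(\cdot|x)$ be uniform on $[0,1]$. Under $\mathbf P$, let $Z$ and $T$ be independent and uniform on $[0,1]$ and $(0,1/2]$ respectively. Define the integer $\kappa\ge1$ by $2^{-\kappa-1}<T\le2^{-\kappa}$.

**Proposition 6.2.** *There are constants $c,C>0$ such that, almost surely for large $n$:*

(i) *if $X=Ze_1$, then $R_n(0)\le Cn^{-1/3}(\log n)^{2/3}$;*

(ii) *if $X=Ze_\kappa$, then $R_n(0)\ge cn^{-1/3}\log n$.*

Both designs arise from truncation models, in which the law of $(X,T)$ before truncation is proportional to $(1-T)^{-1}d\mathbf P$. The law of $(\|X\|,T)$ is the same in the two cases. Hence no formula based on that law alone can replace (2.2) in both Theorems 4.1 and 4.3.

## 7. AUXILIARY RESULTS AND PROOFS

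The letter $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We use the following standard inequalities [4]. If $Z$ is a sum of independent indicators, Chernoff's bounds give
$$P(Z\ge2\mu)\le e^{-\mu/3}\ \text{ if }EZ\le\mu,\qquad P(Z\le\mu/2)\le e^{-\mu/8}\ \text{ if }EZ\ge\mu.$$
If $Z$ is a sum of independent variables in $[0,b]$ with total variance at most $v$, Bernstein's inequality gives
$$P(|Z-EZ|>t)\le2\exp\{-t^2/(2v+2bt/3)\}.$$

*Proof of Theorem 4.1.* Fix the design. We first show that every retained pair gives a valid lower bound for $F$, and then that some pair with $\varepsilon$ of order $R_n(x)$ is retained. Lemmas 7.1–7.3 concern one pair $(x,m)$ that passes Step 1. Put $\lambda=F(\sigma^-|x)$, and note that $K\le n$ and $1/\varepsilon\le n$.

**Lemma 7.1.** *With probability at least $1-2n^{-7}$, for all $1\le k\le K$,*
$$F(s_k|x)\ge t_k/4,\qquad F(s_k^-|x)\le\lambda+3t_k.\tag{7.1}$$

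*Proof of Lemma 7.1.* Let $Q(s)=m^{-1}\sum_{i\in I}\mathbf P_D(Y_i\le s)$, and let $a$ and $b$ be its quantiles of orders $t_k/2$ and $2t_k$.

If $Q(\tilde s_k)<t_k/2$, at least $mt_k$ pilot responses are smaller than $a$, while the expected number is at most $mt_k/2$. If $Q(\tilde s_k^-)>2t_k$, fewer than $mt_k$ pilot responses are at most $b$, while the expected number is at least $2mt_k$. Since $mt_k\ge48\ell$, each event has probability at most $n^{-8}$. Exclude them for all $k$.

By (2.1) and (A2), for every $s$,
$$Q(s)\le F(s|x)+\varepsilon,\qquad Q(s^-)\ge F(s^-|x)-\lambda-2\varepsilon.$$
As $\varepsilon\le t_k/4$, this proves (7.1) with $\tilde s_k$ in place of $s_k$. Both inequalities persist for $s_k=\max(\sigma,\tilde s_k)$. □

Now condition on pilot responses for which (7.1) holds and the pair is retained. The $s_k$ and $w_k$ become fixed, and the responses outside $I$ keep their joint law. Let $D_k(y)$ and $N_k$ be the expectations of $\hat D_k(y)$ and $\hat N_k$ when $\bar w_{ki}$ is replaced by $w_{ki}$.

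Suppose that $\lambda\le1/2$. If $w_{ki}>0$, then $\sigma\le T_i\le s_k$. Since $\varepsilon\le2^{-10}$, for $1\le j\le k$ we get
$$\mathbf P_D(Y_i<s_j)\le\frac{F(s_j^-|X_i)-F(\sigma^-|X_i)}{1-F(\sigma^-|X_i)}\le\frac{3t_j+2\varepsilon}{1/2-\varepsilon}\le8t_j.\tag{7.2}$$
In particular $N_k\ge1-8t_k\ge1/2$, and $c_k:=(1-F(s_k^-|x))/N_k$ lies in $[0,2]$.

Call an index $k$ *regular* if $k=1$ or $\lambda\le1/2$. Since $t_1=2^{-8}$, for regular $k$ we have
$$\mathbf P_D(Y_i<s_{k-1})\le2^8t_k\quad\text{whenever }w_{ki}>0.\tag{7.3}$$

**Lemma 7.2.** *With conditional probability at least $1-n^{-5}$, the following hold for all $y$. For every regular $k$,*
$$|\hat N_k-N_k|+|\hat D_k(y)-D_k(y)|\le C\varepsilon.\tag{7.4}$$
*If $\lambda\le1/2$, then also*
$$\max_k\Big|\sum_{j=k}^Kc_j\big(\hat D_j(y)-D_j(y)\big)\Big|\le C\varepsilon.\tag{7.5}$$

*Proof of Lemma 7.2.* Each of $1-\hat N_k$, $\hat D_k(y)$ and $\sum_{j\ge k}c_j\hat D_j(y)$ has the form
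$$Z=\sum_i\sum_{j\text{ regular}}a_j\bar w_{ji}\mathbf 1_{\{Y_i\in J_j\}},$$
with $a_j\in[0,2]$ and disjoint intervals $J_j\subset(-\infty,s_{j-1})$. The same is true of their left limits in $y$ and their values at $y=+\infty$.

The summands indexed by $i$ are independent and lie in $[0,2\varepsilon/\ell]$. By (7.3) and (3.1), their total variance is at most $C\sum t_j|w_j|^2\le C\varepsilon^2/\ell$. For any fixed $A$, Bernstein's inequality gives $|Z-EZ|\le C_A\varepsilon$ except with probability $n^{-A}$. Also $0\le w_{ji}-\bar w_{ji}\le w_{ji}^2\ell/\varepsilon$. Replacing $\bar w$ by $w$ therefore changes $EZ$ by at most $C(\ell/\varepsilon)\sum t_j|w_j|^2\le C\varepsilon$.

As functions of $y$, both $Z$ and $EZ$ are nondecreasing, and $0\le EZ\le C$. Choose at most $C/\varepsilon\le Cn$ points so that $EZ$ increases by at most $\varepsilon$ on each complementary open interval. By monotonicity, it suffices to control $Z$ and its left limit at these points, and $Z$ at $+\infty$. This involves at most $Cn^2$ variables in all. A large absolute $A$ completes the proof. □

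**Lemma 7.3.** *There is an absolute constant $C_0$ such that, for a retained pair and on the events of Lemmas 7.1 and 7.2,*
$$-2\lambda-C_0\varepsilon\le\hat F_{x,m}(y)-F(y|x)\le C_0\varepsilon\qquad\text{for all }y.$$

*Proof of Lemma 7.3.* Fix $y$ and omit it from the notation. For $0\le k\le K$, let
$$S_k(z)=1-\min\{F(s_k^-|z),F(y|z)\},\qquad S_k=S_k(x),\qquad g_k(z)=S_k(z)-S_k.$$
Then $S_0=1-F(y|x)$, each $g_k$ is 1-Lipschitz, and $|g_k(X_i)|\le\varepsilon$ for $i\in B$. For $k\ge1$, put $\Delta_k=S_k-S_{k-1}$ and $\xi_k=S_k\hat q_k-\Delta_k$, so that
$$S_k(1-\hat q_k)=S_{k-1}-\xi_k.\tag{7.6}$$

For $w_{ki}>0$, let $\alpha_{ki}=\mathbf P_D(Y_i\ge s_k)$ and $q_{ki}=\mathbf P_D(Y_i<s_{k-1},\,Y_i\le y\mid Y_i\ge s_k)$, with $q_{ki}=0$ if $\alpha_{ki}=0$. Then
$$N_k=\sum_iw_{ki}\alpha_{ki},\qquad D_k=\sum_iw_{ki}\alpha_{ki}q_{ki}.$$
Since $T_i\le s_k$, (2.1) gives $S_k(X_i)q_{ki}=S_k(X_i)-S_{k-1}(X_i)$; both sides vanish if $y<s_k$. Consequently
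$$S_kq_{ki}-\Delta_k=(1-q_{ki})g_k(X_i)-g_{k-1}(X_i),\tag{7.7}$$
which is at most $2\varepsilon$ in absolute value.

*The factor $k=1$.* By (7.7), $|S_1D_1-N_1\Delta_1|\le2\varepsilon$. By (7.4), $\hat q_1=D_1/\max(N_1,1/2)+O(\varepsilon)$. Since $\Delta_1\ge0$, we obtain
$$\xi_1\le C\varepsilon\ \text{ always},\qquad|\xi_1|\le C\varepsilon\ \text{ if }N_1\ge1/2.\tag{7.8}$$

*The case $\lambda>1/2$.* The lower inequality of the lemma is trivial. If $y<\sigma$, then $\hat F_{x,m}(y)=0$. If $y\ge\sigma$, then $S_1<1/2$, so (3.2), (7.6) and (7.8) give
$$1-\hat F_{x,m}(y)\ge S_1(1-\hat q_1)\ge S_0-C\varepsilon.$$

*The case $\lambda\le1/2$.* By (7.3) and (7.4), $\hat D_k=O(t_k)$ and $\hat q_k=\hat D_k/N_k+O(t_k\varepsilon)$. Moreover $S_k/N_k=c_k$ if $y\ge s_k$, while $\hat D_k=D_k=0$ otherwise. Thus
$$\xi_k=c_k(\hat D_k-D_k)+\sum_iw_{ki}\frac{\alpha_{ki}}{N_k}(S_kq_{ki}-\Delta_k)+O(t_k\varepsilon).$$
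By (7.2) and (7.3), $\alpha_{ki}/N_k=1+O(t_k)$ and $q_{ki}=O(t_k)$. Hence (7.7) yields
$$\xi_k=c_k(\hat D_k-D_k)+\int(g_k-g_{k-1})\,dw_k+O(t_k\varepsilon).$$
Summation by parts gives
$$\sum_{j=k}^K\int(g_j-g_{j-1})\,dw_j=\int g_K\,dw_K-\int g_{k-1}\,dw_k+\sum_{j=k}^{K-1}\int g_j\,d(w_j-w_{j+1}).$$
By the first constraint in (3.1), this is at most $3\varepsilon$ in absolute value. With (7.5) and $\sum t_j\le1$, we conclude that $\max_k|\sum_{j\ge k}\xi_j|\le C\varepsilon$.

Let $\Pi=\prod_{k=2}^K(1-\hat q_k)$. Iterating (7.6) gives
$$S_K\Pi=S_1-\sum_{k=2}^K\xi_k\prod_{j=2}^{k-1}(1-\hat q_j).$$
The products are monotone in $k$ and lie in $[0,1]$, so Abel summation gives $|S_K\Pi-S_1|\le C\varepsilon$. By (7.1), $S_K-S_1\le3t_1\le S_1$, hence $S_1\ge S_K/2$. Therefore $|S_K\max(\Pi,1/2)-S_1|\le C\varepsilon$ as well. Multiplying by $1-\hat q_1$ and using (7.6) and (7.8), we get
$$\big|S_K\big(1-\hat F_{x,m}(y)\big)-S_0\big|\le C\varepsilon.$$
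Finally, $0\le1-S_K\le\lambda+3t_K\le\lambda+24\varepsilon$. Both inequalities follow. □

The next lemma shows that restricting the weights to a ball and deleting the pilot cost only a constant factor.

**Lemma 7.4.** *Let $x$ be a sample point with $R=R_n(x)\le2^{-20}$, and let $m=\lceil\ell/(50R)\rceil$. Then $m<n$, $\varepsilon\le600R$, the pair $(x,m)$ passes Step 1, and $\lambda\le\varepsilon$. If* (7.1) *holds, the pair is retained.*

*Proof of Lemma 7.4.* We have $300R\le\varepsilon\le600R\le t_1/4$, so $K\ge1$ is defined. Take a path $(w_k^\circ)_{k\le M}$ of cost at most $2R$. Since $2^{-K-10}\ge\varepsilon/2\ge2R\ge2^{-M}$, we may put $\omega_k=w^\circ_{k+10}$ for $1\le k\le K$. Then $\omega_k$ is supported on $\{i:F(T_i^-|x)\le t_k/8\}$, and
$$\int\rho(\cdot,x)\,d\omega_k\le2R,\qquad\sum_{k<K}W(\omega_k,\omega_{k+1})\le2R,\qquad\ell\sum_kt_k|\omega_k|^2\le32R^2.$$
For any set $J$ of at most $m$ indices, the Cauchy–Schwarz inequality and $\sum_{k\le K}1/t_k\le1/(2\varepsilon)$ give
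$$\sum_k\omega_k(J)\le\sqrt m\sum_k|\omega_k|\le\Big(\frac{12\ell}{\varepsilon}\cdot\frac{32R^2}{\ell}\cdot\frac1{2\varepsilon}\Big)^{1/2}\le\frac{14R}{\varepsilon}.\tag{7.9}$$

Let $\chi(z)=(1-\rho(z,x)/\varepsilon)_+$. Then $\omega_k(B)\ge\int\chi\,d\omega_k\ge1-2R/\varepsilon$. By (7.9), $\#B>m$. Hence $m<n$ and Step 1 is passed.

Put $\mu_{ki}=\omega_{ki}\chi(X_i)\mathbf 1_{\{i\notin I\}}$. The total mass $z_k$ of $\mu_k$ is at least $1-16R/\varepsilon\ge1/2$. Let $w_k'=\mu_k/z_k$. Any $i$ in the support of $w'_K$ lies in $B\setminus I$, so $T_i\ge\sigma$ and $\lambda\le F(T_i^-|x)\le t_K/8\le\varepsilon$.

We check that the $w'_k$ meet the requirements of Step 2. If $w'_{ki}>0$, then $F(T_i^-|x)\le t_k/8<F(s_k|x)$ by (7.1), so $T_i\le s_k$. Also $\ell\sum t_k|w'_k|^2\le128R^2\le\varepsilon^2$.

For the transport constraint, let $f$ be 1-Lipschitz with $\int f\,dw'_{k+1}=0$. Then $|f|\le2\varepsilon$ on the ball of radius $\varepsilon$ about $x$. Thus $f\chi$ is 3-Lipschitz and bounded by $2\varepsilon$, and
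$$\Big|\int f\,dw'_k\Big|=\frac1{z_k}\Big|\int f\,d(\mu_k-\mu_{k+1})\Big|\le6W(\omega_k,\omega_{k+1})+4\varepsilon\big(\omega_k(I)+\omega_{k+1}(I)\big).$$
By duality and (7.9), $\sum_{k<K}W(w'_k,w'_{k+1})\le12R+112R\le\varepsilon$. □

**Lemma 7.5.** *For all $x,x'\in\mathcal S$, $\ R_n(x')\le2R_n(x)+5\rho(x,x')$.*

*Proof of Lemma 7.5.* Write $r=\rho(x,x')$, and take a path from $x$ of depth $M$ and cost $c$. We show that $R_n(x')\le2c+5r$. This is trivial if $M\le1$ or $r>1/4$.

Otherwise, let $M'$ be the largest integer such that $M'\le M-1$ and $2^{-M'-1}\ge r$. By (A2), $E_{k+1}(x)\subset E_k(x')$ for $1\le k\le M'$. Hence $w'_k=w_{k+1}$ defines a path of depth $M'$ from $x'$. We have $2^{-M'}\le\max(2^{1-M},4r)$. The transport term grows by at most $r$, and the last term of (2.2) by a factor of at most $\sqrt2$. □

We can now finish the proof of Theorem 4.1. There are at most $n^2$ pairs, so the events of Lemmas 7.1 and 7.2 hold for all relevant pairs with probability at least $1-n^2(2n^{-7}+n^{-5})\ge1-n^{-2}$. On this event, Lemma 7.3, (A2) and (3.3) give $F_n\le F$ everywhere.

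Let $z\in\mathcal S$. If $7R_n(z)>2^{-20}$, the other inequality is trivial for large $C$. Otherwise let $x$ be a sample point nearest to $z$. Every path of positive depth from $z$ costs at least $\rho(x,z)$, so $\rho(x,z)\le R_n(z)$. Lemma 7.5 then gives $R_n(x)\le7R_n(z)$. With the pair $(x,m)$ of Lemma 7.4, Lemma 7.3 yields
$$F_n(y|z)\ge F(y|z)-2\rho(x,z)-(2+2C_0)\varepsilon_m\ge F(y|z)-CR_n(z).\qquad\square$$

*Proof of Theorem 4.2.* Since $F_n\le F$, we have $\zeta_{p,n}(x)\ge\zeta_p(x)$. If $F(y|x)\ge p+CR_n(x)$, then $F_n(y|x)\ge p$, so $\zeta_{p,n}(x)\le y$. Apply this with $y=\zeta_{p+CR_n(x)}(x)$ and, under the density condition, with $y=\zeta_p(x)+CR_n(x)/f_0$. □

*Proof of Theorem 4.3.* Write $R=R_n(x)$ and $E_k=E_k(x)$. Choose $M\ge1$ such that $r:=2^{-M}\in(R/4,R/2]$. The alternative $F^*$ is built from the dual of (2.2).

**Lemma 7.6.** *There are 1-Lipschitz functions $0=v_M\le v_{M-1}\le\dots\le v_0\le(r-\rho(\cdot,x))_+$ such that $v_0(x)=r$ and*
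$$\sum_{k=1}^M2^k\sum_{i\in E_k}\big(v_{k-1}(X_i)-v_k(X_i)\big)^2\le\ell.\tag{7.10}$$

*Proof of Lemma 7.6.* Let $\mathcal A$ be the compact convex set of nonnegative arrays $b=(b_{ki})$ with $\sum_{k,i}2^kb_{ki}^2\le\ell$. A *route* is an element $(i_1,\dots,i_M)$ of $E_1\times\dots\times E_M$. With $X_{i_0}=x$, its *price* is
$$\sum_{k=1}^M\big(\rho(X_{i_{k-1}},X_{i_k})+b_{ki_k}\big).\tag{7.11}$$
The marginals $w_k$ of a random route form a path. The maximum over $b\in\mathcal A$ of its expected price is therefore at least
$$\sum_kW(w_{k-1},w_k)+\Big(\ell\sum_k2^{-k}|w_k|^2\Big)^{1/2}\ge R-r\ge r.$$
The expected price is affine in $b$ and in the law of the route. By the minimax theorem, there is $b\in\mathcal A$ for which every route has price at least $r$. If there is no route, take $b=0$.

Put $\tilde v_M=0$ and, with $\min\emptyset=+\infty$,
$$\tilde v_{k-1}(z)=\min\Big\{r,\ \min_{i\in E_k}\big[\rho(z,X_i)+b_{ki}+\tilde v_k(X_i)\big]\Big\}.$$
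These functions are 1-Lipschitz and at most $r$, which implies $\tilde v_{k-1}\ge\tilde v_k$. Also $\tilde v_{k-1}(X_i)\le\tilde v_k(X_i)+b_{ki}$ for $i\in E_k$. If $\tilde v_0(x)<r$, following the minimizers would produce a route of price less than $r$. Hence $\tilde v_0(x)=r$.

Take $v_k=\min\{\tilde v_k,(r-\rho(\cdot,x))_+\}$. This preserves the Lipschitz property and the ordering, and does not increase the increments. □

Put $\tau_k=p2^{-k-2}$ and $\eta=p/8$. For $z\in\mathcal S$, let $V_z$ be the function on $[0,1]$ that equals $v_k(z)$ at $\tau_k$ for $0\le k\le M$, is linear between these points, and is constant on $[0,\tau_M]$ and on $[\tau_0,1]$. On $(\tau_k,\tau_{k-1})$,
$$0\le\eta V_z'=\eta\,\frac{v_{k-1}(z)-v_k(z)}{\tau_k}\le\frac12,$$
because $v_0\le r\le2^{-k}$. Hence
$$\Gamma_z(u)=1-(1-u)e^{\eta V_z(u)}$$
is a continuous, strictly increasing d.f. on $[0,1]$ with $\Gamma_z(u)\le u$. Its hazard rate is $(1-\theta_z(u))/(1-u)$, where $\theta_z(u)=\eta(1-u)V_z'(u)\in[0,1/2]$. Define
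$$F^*(y|z)=\Gamma_z\big(F(y|z)\big)\le F(y|z).$$

*Regularity.* We have $0\le\Gamma_z'\le e^{1/16}$. Since $t\mapsto e^{-t}$ has slope at most one in absolute value on $[0,\infty)$, we also have $|\Gamma_z(u)-\Gamma_{z'}(u)|\le\eta|V_z(u)-V_{z'}(u)|\le\eta\rho(z,z')$. Therefore
$$|F^*(y|z)-F^*(y|z')|\le\big(\tfrac12e^{1/16}+\tfrac18\big)\rho(z,z')\le\rho(z,z').$$

*Information.* Let $u_i=F(T_i^-|X_i)$. Under either hypothesis, $Y_i$ has the law of $\zeta_U(X_i)$ given $U>u_i$. Here $U$ is uniform under $F$, and has d.f. $\Gamma_{X_i}$ under $F^*$. The Kullback–Leibler divergence of the first law of $Y_i$ from the second is at most that of the conditioned laws of $U$, which is
$$\frac1{1-u_i}\int_{u_i}^1\big[-\log(1-\theta_{X_i})-\theta_{X_i}\big]du\le\eta^2\int_{u_i}^1(V_{X_i}')^2du=\eta^2\sum_{k:\,\tau_{k-1}>u_i}\frac{(v_{k-1}(X_i)-v_k(X_i))^2}{\tau_k}.$$
We used $-\log(1-\theta)-\theta\le\theta^2$ on $[0,1/2]$. If the $k$-th term of the sum is nonzero, then $\rho(X_i,x)<r$. In that case $F(T_i^-|x)\le u_i+r/2\le2^{-k}$, so $i\in E_k$. By independence and (7.10), the total divergence is at most $4\eta^2\ell/p\le\ell/16$.

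The Bretagnolle–Huber inequality [21] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $A$. Every test between $F$ and $F^*$ thus errs with probability at least $\frac14n^{-1/16}$ under one of them.

*Separation.* Since $V_x=r$ on $[\tau_0,1]$, we have $\zeta_p^{F^*}(x)=\zeta_{p'}(x)$ with
$$p'=1-(1-p)e^{-\eta r}\ge p+(1-p)\eta r/2\ge p+\delta.$$
If $F(\cdot|x)$ is continuous, then at $y=\zeta_p(x)$,
$$F(y|x)-F^*(y|x)=(1-p)(e^{\eta r}-1)\ge2\delta.$$
Both assertions follow by considering the test that selects the hypothesis whose target is nearer to the estimate. □

*Proof of Corollary 6.1.* Write $u=u_n$ and $\Phi=\Phi(u)$. By Theorems 4.1 and 4.2 and the Borel–Cantelli lemma, it suffices to show that
$$\sup_{x\in\Xi}R_n(x)\le C\big(u+(\ell/(n\Phi))^{1/2}\big)$$
with probability at least $1-n^{-2}$. This is trivial unless $u\le1/2$ and $n\Phi\ge24\ell$.

Take a maximal subset of $\Xi$ whose points are at mutual distances greater than $2u$. The balls of radius $u$ about these points are disjoint, so there are at most $1/\Phi\le n$ of them. By Chernoff's bound, with probability at least $1-n^{-2}$, each such point $x$ has at least $n\Phi/2$ indices with $\rho(X_i,x)\le u$ and $F(T_i^-|x)\le u$. Take $M=\lfloor\log_2(1/u)\rfloor$, and let $w_1=\dots=w_M$ be uniform on these indices. This gives $R_n(x)\le3u+(2\ell/(n\Phi))^{1/2}$. Every point of $\Xi$ is within $2u$ of such an $x$, and Lemma 7.5 concludes. □

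*Proof of Proposition 6.2.* Here $E_k(0)=\{i:\kappa_i\ge k\}$ and $\mathbf P(\kappa=k)=2^{-k}$. The probabilistic bounds below hold almost surely for large $n$, by the Borel–Cantelli lemma.

(i) Let $h=(\ell^2/n)^{1/3}$ and $M=\lfloor\log_2(1/h)\rfloor$. Let $w_k$ be uniform on $\{i:\kappa_i\ge k,\ Z_i\le h\}$. By Chernoff's bound, this set has $n_k\ge nh2^{-k}$ elements for all $k\le M$. Given the set, the corresponding $Z_i$ are i.i.d. uniform on $[0,h]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical d.f. is within $C(\ell/n_k)^{1/2}$ of the uniform d.f. Hence $w_k$ is within $W$-distance $Ch(\ell/n_k)^{1/2}$ of the uniform law on $[0,h]e_1$. The cost of this path is at most
$$3h+Ch\Big(\frac{\ell}{nh^2}\Big)^{1/2}+\Big(\frac{\ell M}{nh}\Big)^{1/2}\le Ch.$$

(ii) Let $h=n^{-1/3}$ and $M_0=\lfloor\frac16\log_2n\rfloor$. Paths of depth less than $M_0$ cost at least $n^{-1/6}$. For $k\le M_0$, put
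$$b_{ki}=h\,\mathbf 1_{\{\kappa_i\ge k,\ Z_i\le(\kappa_i-k+1)h\}}.$$
The event in the indicator has probability at most $4h2^{-k}$. By Chernoff's bound,
$$\sum_{k,i}2^kb_{ki}^2\le8nh^3M_0\le2\ell.$$

Consider a route of $M_0$ steps, with price (7.11). Split it into maximal runs on which $\kappa_{i_k}$ is constant. In the first $\lceil J/2\rceil$ steps of a run of length $J$, we have $\kappa_{i_k}-k+1\ge J/2$. Either all these steps have $b_{ki_k}=h$, or one of them has $Z_{i_k}>Jh/2$. In the latter case the route travels at least $Jh/2$ during the run, because it arrives from the origin or from an orthogonal axis. Every route therefore has price at least $M_0h/2$.

Given a path of depth at least $M_0$, glue optimal couplings of its consecutive measures into a random route. Taking expectations and applying the Cauchy–Schwarz inequality gives
$$\frac{M_0h}2\le\sum_{k\le M_0}W(w_{k-1},w_k)+\Big(2\ell\sum_{k\le M_0}2^{-k}|w_k|^2\Big)^{1/2}.$$
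Hence $R_n(0)\ge\min\{n^{-1/6},\,M_0h/(2\sqrt2)\}\ge cn^{-1/3}\log n$. □
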